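# Sample sizes for recovering a partial correlation graph from heavy-tailed data

Claude

*Autonomous unpublished manuscript*

## Summary

We study how many observations are needed to recover the support of a $p\times p$ precision matrix whose nonzero partial correlations have magnitude at least $\kappa$, when only $2+\varepsilon$ moments exist, $0<\varepsilon\le2$. Put $\nu=(2+\varepsilon)/\varepsilon$. If all standardized linear combinations have bounded moments of this order and the partial correlation matrix has bounded spectral norm, the minimax sample size has order $\kappa^{-\nu}\log p$, whatever the degree of the graph. Four moments therefore give the Gaussian order $\kappa^{-2}\log p$. The optimal procedure is computationally expensive. For well-conditioned covariance matrices, a second procedure runs in polynomial time and loses only a factor $\log^2(2/\kappa)$. If moments are bounded only coordinate by coordinate, exact recovery of well-conditioned models of degree $s\le\kappa^{-2}$ instead takes order $(s/\kappa)^\nu\log p$ observations, although all but a fixed fraction of the edges can be found with order $\kappa^{-\nu}\log p$. The main tool is a recursive median of means estimator for bilinear forms in an inverse covariance matrix.

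*Some key words:* Graphical model; Infinite kurtosis; Median of means; Minimax sample size; Pilot estimator; Support recovery.

## 1. Introduction

A precision matrix is often estimated for the sake of its zeros. Let $X\in\mathbb R^p$ have covariance matrix $\Sigma\succ0$ and precision matrix $\Omega=(\omega_{uv})$. Let $R=(\rho_{uv})$, where $\rho_{uv}=\omega_{uv}(\omega_{uu}\omega_{vv})^{-1/2}$. Up to sign, the off-diagonal entries of $R$ are the partial correlations. The pairs with $\rho_{uv}\ne0$ form the edge set $\mathcal E$. We want to recover $\mathcal E$ from $n$ independent copies of $X$, given that $|\rho_{uv}|\ge\kappa$ on every edge. The maximum degree $s$ can be of order $\kappa^{-2}$ even when $\Sigma$ is well conditioned.

For Gaussian data, order $\kappa^{-2}\log p$ observations are necessary (Wang et al., 2010). This order is attainable in well-conditioned models by concave penalized regression (Zhang, 2010), and in attractive models by exhaustive search (Kelner et al., 2020). With no spectral assumption, order $s\kappa^{-2}\log p$ suffices (Misra et al., 2020). These analyses use the independence of a regression residual from its regressors. Outside the Gaussian family the two are only uncorrelated, and standard guarantees for sub-Gaussian data also require $n\gtrsim s^2\log p$ (Ravikumar et al., 2011; Loh & Wainwright, 2017).

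For heavy-tailed data, Avella-Medina et al. (2018) proposed to regularize a robust pilot estimator $\tilde\Sigma$ that satisfies, with high probability,
$$\|\tilde\Sigma-\Sigma\|_{\max}\le C\{(\log p)/n\}^{1/\nu},\qquad \nu=(2+\varepsilon)/\varepsilon; \tag{1}$$
see also Ke et al. (2019). Their application was the recovery of a gene network, while their theory concerned spectral norm loss. We ask whether the network itself can be learned from as few observations as in the Gaussian case.

The usual methods fall short even with four moments. Robust sparse regression (Liu et al., 2019; Zhou et al., 2026) can be followed by thresholding, but a Euclidean error of order $\{s(\log p)/n\}^{1/2}$ then calls for $s\kappa^{-2}\log p$ observations. One bias correction leaves a remainder of order $s(\log p)/n$ even for Gaussian data (Ren et al., 2015), which calls for $s\kappa^{-1}\log p$. The guarantee (1) is weaker still, as the following example shows.

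**Proposition 1.** *Let $0<\kappa\le1/200$, let $q\in\{1,4,16,\ldots\}$ satisfy $q\le(10\kappa)^{-2}$, and let $p\ge q+2$. There are covariance matrices $\Sigma_0,\Sigma_1$ with different graphs such that*
$$\Sigma_1-\Sigma_0=\vartheta xx^{\rm T},\qquad 0<\vartheta\le18\kappa,$$
*where $x$ has $q$ entries equal to $q^{-1/2}$ and the others zero. Each matrix has eigenvalues in $[2/3,2]$, degree at most $q+1$, at most $3q^2$ edges, $\|R\|_2\le2$, and $|\rho_{uv}|\ge\kappa$ on every edge.*

The two matrices differ by at most $18\kappa/q$ in each entry. A method that relies only on (1) therefore needs $n\gtrsim(s/\kappa)^\nu\log p$. With four moments and $s\asymp\kappa^{-2}$, the three requirements above are $\kappa^{-4}$, $\kappa^{-3}$ and $\kappa^{-6}$ times $\log p$.

We reach $\kappa^{-2}\log p$ by using a pilot estimator for the inverse. For a $d$-dimensional vector with precision matrix $\Omega$, we require that, for each fixed $a$ and $b$,
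$${\rm pr}\big\{|\hat\theta(a,b)-a^{\rm T}\Omega b|>t\,(a^{\rm T}\Omega a)^{1/2}(b^{\rm T}\Omega b)^{1/2}\big\}\le e^{-k}. \tag{2}$$
Under bounded kurtosis of all linear combinations, we achieve (2) with order $kt^{-2}+d\log(2d)$ observations. The dimension multiplies neither $t^{-2}$ nor $k$, and both facts are needed for graph recovery.

Section 2 gives the optimal recovery procedure and § 3 a fast one. The pilot estimator is built in § 4. Section 5 treats coordinatewise moment conditions, under which methods based on (1) turn out to be optimal. Proofs are in the Appendix.

Throughout, $p\ge2$, $0<\varepsilon\le2$ and $\gamma=1+\varepsilon/2$, so that $\nu\ge2$ and $1/\gamma+1/\nu=1$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^r}=(E\|Y\|_2^r)^{1/r}$. The set $S_u=\{v:\omega_{uv}\ne0\}$ includes $u$, and $\Sigma_T$ is the covariance matrix of the subvector $X_T$. We take $E(X)=0$; differencing pairs of observations reduces the general case to this one and changes only constants. Procedures may use the constants that appear in the conditions. For a class $\mathcal P$ of distributions, $n_\alpha(\mathcal P)$ is the least $n$ for which some estimator satisfies
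$$\inf_{P\in\mathcal P}{\rm pr}\big(|\hat{\mathcal E}\triangle\mathcal E|\le\alpha|\mathcal E|\big)\ge1-1/p .$$
Exact recovery is the case $\alpha=0$.

## 2. Exact recovery at the minimax sample size

*Condition 1.* For every $a$, $\|a^{\rm T}X\|_{L^{2+\varepsilon}}\le K(a^{\rm T}\Sigma a)^{1/2}$.

*Condition 2.* Every edge has $|\rho_{uv}|\ge\kappa$, where $0<\kappa\le1$.

*Condition 3.* The matrix $R$ satisfies $\|R\|_2\le M$.

These conditions are unchanged by rescaling the variables, and they allow $R$ to be arbitrarily close to singular. Sparsity follows from them: since $\kappa^2|S_u|\le(R^2)_{uu}\le M$, we have $|S_u|\le\bar s=\lfloor M/\kappa^2\rfloor$.

One operation is used repeatedly. Let $V$ be a subspace of dimension $\ell$ and let $\mathcal N$ be a $1/2$-net of its unit sphere with $|\mathcal N|\le5^\ell$. Given numbers $f(h)$, $h\in\mathcal N$, the *fit to $f$ on $V$* is a vector $\hat z\in V$ minimizing $\max_{h\in\mathcal N}|h^{\rm T}\hat z-f(h)|$; it is zero if $V=\{0\}$. With $\Pi_V$ the orthogonal projection, every $z$ satisfies
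$$\|\hat z-\Pi_Vz\|_2\le2\max_{h\in\mathcal N}|h^{\rm T}(\hat z-z)|\le4\max_{h\in\mathcal N}|f(h)-h^{\rm T}z|. \tag{3}$$

Our procedure splits the sample in half. The first half supplies scales. For each set $T$ with $|T|\le\bar s$, compute the rough covariance estimate $\bar\Sigma_T$ of Lemma 1 in § 4·1, and put
$$w_v=\tfrac32\max\{(\bar\Sigma_T^{-1})_{vv}:v\in T,\ |T|\le\bar s\},\qquad W={\rm diag}(w_1,\ldots,w_p).$$

The second half is used for pairwise comparisons, in the manner of Birgé (1983). Fix a vertex $u$. A candidate is a set that contains $u$ and has at most $\bar s$ elements. For each unordered pair of candidates $S,S'$, put
$$T=S\cup S',\quad D=S\triangle S',\quad \ell=|D|,\quad t=\frac{\kappa}{32}\Big(\frac{\ell}{M}\Big)^{1/2},\quad k=\lceil8\ell\log p\rceil. \tag{4}$$
Let $\hat\theta_T$ be the estimator of § 4·2 applied to $X_T$ with these $t$ and $k$. Let $\hat z$ be the fit on $\mathbb R^D$ to
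$$f(h)=\hat\theta_T(W^{-1/2}h,\;W^{-1/2}e_u).$$
Each $v\in D$ votes for the candidate that contains it if $|\hat z_v|>\kappa/4$, and otherwise for the other candidate. Let $\hat S_u$ be the candidate that wins a strict majority in all its comparisons, or $\{u\}$ if there is none. Join $u\ne v$ when $v\in\hat S_u$ or $u\in\hat S_v$.

**Theorem 1.** *Let $\mathcal D$ be the class of distributions satisfying Conditions 1–3.*

(i) *There is $C=C(\varepsilon,K)$ such that, for every distribution in $\mathcal D$, the procedure returns $\mathcal E$ with probability at least $1-1/p$ whenever*
$$n\ge C(M/\kappa^2)^{\nu/2}\log p .$$

(ii) *If $K\ge4$, $M\ge2$, $\kappa\le1/200$ and $p\ge16$, then $n_0(\mathcal D)\ge\frac14(18\kappa)^{-\nu}\log p$.*

*In the range of* (ii)*, with $\varepsilon,K,M$ fixed, it follows that $n_0(\mathcal D)\asymp\kappa^{-\nu}\log p$.*

The theorem assumes no incoherence, no elliptical symmetry and no linearity of conditional means. The matrix $\ell_1$-norm of $\Omega$ plays no part.

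*Remark 1.* Take $\varepsilon=2$. Attractive and, more generally, walk-summable models satisfy Condition 3 with $M=2$. They can thus be recovered from order $\kappa^{-2}\log p$ observations, however ill conditioned they are. Every model of degree $s$ satisfies Condition 3 with $M=s+1$. The Gaussian bound of Misra et al. (2020) therefore holds under bounded kurtosis, with the degree replaced by any known bound on $\|R\|_2$. We do not claim that the dependence on $M$ is optimal.

The entries of $\Omega$ can then be estimated at the rate that (1) gives for $\Sigma$.

**Corollary 1.** *Under the assumptions of Theorem 1(i), with $C$ large enough, there is an estimator that with probability at least $1-2/p$ satisfies, for all $u,v$,*
$$|\hat\omega_{uv}-\omega_{uv}|\le C'(\omega_{uu}\omega_{vv})^{1/2}\{(\log p)/n\}^{1/\nu}\,\mathbb 1(\omega_{uv}\ne0),$$
*where $C'=C'(\varepsilon,K)$.*

## 3. Recovery in polynomial time

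The procedure of § 2 searches over subsets and nets. A fast alternative exists under the eigenvalue assumption made by Avella-Medina et al. (2018).

*Condition 4.* The eigenvalues of $\Sigma$ lie in $[1/B,B]$.

Put
$$\tau=\frac{\kappa}{6B^2},\qquad L=\Big\lceil2B^2\log\frac{120B^4}{\kappa^2}\Big\rceil,\qquad m=\Big\lceil\Big(\frac{320K^2B^4}{\tau}\Big)^\nu\Big\rceil .$$
Fix a vertex $u$ and a set $S\ni u$, and let $\Pi$ be the coordinate projection onto $S$. A *run* takes $L+1$ fresh blocks of $m$ observations, with sample second-moment matrices $\hat\Sigma_1,\ldots,\hat\Sigma_{L+1}$, and computes
$$x_0=0,\qquad x_i=x_{i-1}+B^{-1}\Pi(e_u-\hat\Sigma_ix_{i-1})\quad(i=1,\ldots,L). \tag{5}$$
It returns $x_L$ and $e_u-\hat\Sigma_{L+1}x_L$. A *round* makes $\lceil20\log p\rceil$ independent runs and takes coordinatewise medians of the two outputs, denoted by $\hat\beta$ and $\hat g$.

Start from $S=\{u\}$. Perform $\min(L,p)$ rounds, adding to $S$ after each one every $v$ with $|\hat g_v|>2\tau$. Perform one more round and set $\hat S_u=\{v:|\hat\beta_v|>\kappa/(2B)\}$. The same data serve all vertices.

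**Theorem 2.** *Under Conditions 1, 2 and 4, there is $C=C(\varepsilon,K,B)$ such that this procedure returns $\mathcal E$ with probability at least $1-1/p$ whenever*
$$n\ge C\kappa^{-\nu}\log^2(2/\kappa)\log p .$$
*It uses $O(np^2)$ arithmetic operations.*

Iteration (5) is a stochastic Neumann series, as in Agarwal et al. (2017), and the selection rule is a stagewise matching pursuit (Donoho et al., 2012). What matters here is that medians are taken after the linear system has been solved. Medians taken beforehand have small biases, which inversion can add up over the $s$ coordinates. The noise in (5) is centred and is small in every fixed direction.

## 4. A pilot estimator for the inverse

### 4·1. *Rough whitening*

In this section $X\in\mathbb R^d$. We start from a covariance estimate of fixed relative accuracy. Results of this type are known (Mendelson, 2020; Depersin, 2020), and a short proof is included.

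**Lemma 1.** *Under Condition 1, there is $C=C(\varepsilon,K)$ such that for $k\ge1$ and $n\ge C(d+k)$, some estimator $\bar\Sigma\succ0$ satisfies $\|\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}-I\|_2\le1/240$ with probability at least $1-e^{-k}$.*

### 4·2. *A recursive median of means estimator*

Fix $0<t\le1$ and an integer $k\ge2$. Compute $\bar\Sigma$ from part of the sample, with $2k$ in place of $k$, and multiply the other observations by $\bar\Sigma^{-1/2}$. Their conditional covariance matrix is $\Gamma=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$, and
$$a^{\rm T}\Omega b=(\bar\Sigma^{-1/2}a)^{\rm T}\Gamma^{-1}(\bar\Sigma^{-1/2}b).$$
After normalization, the task is to estimate $a^{\rm T}\beta$, where $\beta=\Gamma^{-1}b$ and $a,b$ are unit vectors.

The construction rests on the identity
$$a^{\rm T}\beta=a^{\rm T}b+\{(I-\Gamma)a\}^{\rm T}\beta .$$
A median of means estimate of the last term involves the unknown $\beta$, but only through its projection onto the span of the block estimates of $(I-\Gamma)a$. The dimension of that span is at most the number of blocks, whatever the value of $d$. Estimating the projection is a problem of the original kind, and it tolerates a larger error. We therefore solve it recursively with fresh data.

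Let $J$ be the least integer with $30^J\ge8/t$, and let $A=(28800K^2)^\nu$. For $j=1,\ldots,J$, reserve $N_j$ blocks of $m_j$ observations, all blocks being disjoint, where
$$N_j=100^jk,\qquad m_j=\big\lceil A\max(1,\;200^{-j}t^{-\nu},\;d^{\nu/2}/N_j)\big\rceil. \tag{6}$$
Write $\hat\Gamma_{jl}$ for their sample second-moment matrices. Set $F_{J+1}=0$. For $j=J,\ldots,1$ and a unit vector $a$, put $U_l=(I-\hat\Gamma_{jl})a$, let $\hat z$ be the fit to $F_{j+1}$ on ${\rm span}(U_1,\ldots,U_{N_j})$, and define
$$F_j(a)=a^{\rm T}b+\mathop{\rm med}_{1\le l\le N_j}U_l^{\rm T}\hat z. \tag{7}$$
The estimator $\hat\theta$ is $F_1$, with the normalization undone.

**Theorem 3.** *Under Condition 1, there is $C=C(\varepsilon,K)$ such that for $0<t\le1$ and every integer $k\ge2$, the estimator $\hat\theta$ satisfies* (2) *whenever*
$$n\ge C\{kt^{-\nu}+d^{\nu/2}\log(2d)\}.$$

Under bounded kurtosis and $n\gtrsim d\log(2d)$, each entry of $\Omega$ can thus be estimated with standardized error $C(k/n)^{1/2}$ and failure probability $e^{-k}$, for any chosen $2\le k\le cn$. No sparsity or eigenvalue assumption is involved.

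*Remark 2.* Least squares coefficients can have bias of order $d/n$ when conditional means are nonlinear. Chang et al. (2023) correct this bias for $d=o(n^{2/3})$. Kong & Valiant (2018) and Koltchinskii & Li (2023) remove higher-order bias using products of independent estimates. Taking a median of $k$ independent estimates, each built from at least $d$ observations, would require $n\ge kd$. In § 2 both $d$ and $k/\log p$ can be of order $\kappa^{-2}$, so that cost would be too high. The recursion avoids it because its blocks may contain far fewer than $d$ observations.

## 5. Coordinatewise moments

Avella-Medina et al. (2018) bound the moments of individual coordinates only.

*Condition 5.* For every $u$, $\|X_u\|_{L^{2+\varepsilon}}\le K\Sigma_{uu}^{1/2}$.

For graph recovery this is substantially weaker than Condition 1.

**Theorem 4.** *Let $\mathcal C$ be the class of distributions of degree at most $s$ satisfying Conditions 2, 4 and 5. Suppose that $K\ge4$, $B\ge2$, $\kappa\le1/200$, $p\ge16$, $2\le s\le\min(p-1,\kappa^{-2})$ and $0\le\alpha\le1/4$. Then*
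$$n_\alpha(\mathcal C)\asymp\Big\{\frac{\min(s,\alpha^{-1/2})}{\kappa}\Big\}^{\nu}\log p,$$
*where $0^{-1/2}=\infty$ and the constants depend only on $\varepsilon,K,B$. The upper bound is attained by convex programs applied to a pilot estimator satisfying* (1).

With four coordinatewise moments, a Gaussian-sized sample recovers all but a fixed fraction of the edges. The fraction of errors that can be guaranteed then falls like $(\log p)/(n\kappa^2)$ until it reaches order $s^{-2}$, where exact recovery becomes possible. Exact recovery costs a factor $s^2$ more than under Condition 1. The reason is that a rare event of moderate size in each of $s$ coordinates can be large along a regression residual, and can thereby create or cancel an edge.

## Appendix

Nets are obtained from fixed nets by Gram–Schmidt orthonormalization, and minimizers are chosen to have least norm, so that the estimators are measurable. For symmetrization, contraction, bounded differences and the Vapnik–Chervonenkis inequality, see Boucheron et al. (2013).

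### A·1. *Preliminary bounds*

**Lemma A1.** *Assume Condition 1 and $\|\Sigma\|_2\le B$, and let $\hat\Sigma$ be the second-moment matrix of $m$ observations. For every fixed matrix $H$ and vector $b$,*
$$\|H(\hat\Sigma-\Sigma)b\|_{L^\gamma}\le2K^2B\,m^{-1/\nu}\|H\|_F\|b\|_2 .$$
*When $H=e_u^{\rm T}$ and $b=e_v$, Condition 5 can replace Condition 1.*

*Proof.* Minkowski's inequality, applied to the sum of the squared coordinates of $HX$, gives $\|HX\|_{L^{2\gamma}}^2\le K^2B\|H\|_F^2$. By the Cauchy–Schwarz inequality, $Y=HXX^{\rm T}b$ has $\|Y\|_{L^\gamma}\le K^2B\|H\|_F\|b\|_2$. For independent copies $Y_i$ and independent random signs $\zeta_i$, since $\gamma\le2$,
$$E\Big\|\sum_{i=1}^m\zeta_iY_i\Big\|_2^\gamma\le E\Big(\sum_{i=1}^m\|Y_i\|_2^2\Big)^{\gamma/2}\le mE\|Y\|_2^\gamma. \tag{A1}$$
Symmetrization costs a factor two, and division by $m$ gives the result. ∎

The next argument is that of Lugosi & Mendelson (2019).

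**Lemma A2.** *Let $Y_1,\ldots,Y_N$ be independent copies of $Y\in\mathbb R^d$, where $\|Y\|_{L^\gamma}\le\lambda d^{1/2}$ and $\|h^{\rm T}Y\|_{L^\gamma}\le\lambda$ for all unit $h$. With probability at least $1-e^{-N/50}$, for every unit $h$ at least $4N/5$ indices $l$ satisfy*
$$|h^{\rm T}Y_l|\le z=10\lambda(1+2d^{1/2}N^{-1/\nu}).$$

*Proof.* Put $\phi(y)=\min(|y|/z,1)$ and $\Phi=\sup_hN^{-1}\sum_l\phi(h^{\rm T}Y_l)$. Symmetrization, contraction and (A1) give
$$E(\Phi)\le\frac\lambda z+\frac2zE\Big\|N^{-1}\sum_l\zeta_lY_l\Big\|_2\le\frac1{10}.$$
By bounded differences, ${\rm pr}(\Phi>1/5)\le e^{-N/50}$. The result follows because $\phi(y)\ge\mathbb 1(|y|>z)$. ∎

*Proof of Lemma 1.* Apply Lemma A1 to $\Sigma^{-1/2}X$. For a block size depending only on $\varepsilon$ and $K$, each fixed $b$ violates
$$|b^{\rm T}\hat\Sigma b-b^{\rm T}\Sigma b|\le b^{\rm T}\Sigma b/500$$
with probability at most $1/10$. These events are defined by two polynomial inequalities of bounded degree with $d$ parameters. They therefore form a class of Vapnik–Chervonenkis dimension $O(d)$ (Goldberg & Jerrum, 1995). With $C(d+k)$ blocks, the fraction of violating blocks is at most $1/5$ for all $b$ simultaneously, with probability at least $1-e^{-k}$.

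On that event, the median $Q(b)$ of the block values $b^{\rm T}\hat\Sigma b$ satisfies $|Q(b)-b^{\rm T}\Sigma b|\le b^{\rm T}\Sigma b/500$ for all $b$. Let $\bar\Sigma$ be a positive definite matrix satisfying the same inequalities in place of $\Sigma$, or $I$ if there is none. Then $(499/501)\bar\Sigma\preceq\Sigma\preceq(501/499)\bar\Sigma$, and $2/499<1/240$. ∎

### A·2. *Proof of Theorem 3*

We first count observations. Since $30^J<240/t$ and $\nu\ge2$, we have $100^J\le240^2t^{-\nu}$. Hence
$$\sum_{j=1}^JN_jm_j\le2A\sum_{j=1}^J(100^jk+2^{-j}kt^{-\nu}+d^{\nu/2})\le C\{kt^{-\nu}+d^{\nu/2}\log(e/t)\}.$$
Also $\log(e/t)\le\log(ed^{1/2})+(td^{1/2})^{-\nu}$. The stated sample size therefore covers all the blocks and the whitening step.

Condition on the whitening sample and suppose that $\|\Gamma-I\|_2\le1/240$. The transformed data satisfy Condition 1, with $\|\Gamma\|_2\le2$ and $\|\beta\|_2\le2$. Define
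$$r_{J+1}=2,\qquad r_j=\frac{15^jt}{120}+\frac{r_{j+1}}{30}.$$
We show by downward induction that, for each fixed unit $a$,
$${\rm pr}\{|F_j(a)-a^{\rm T}\beta|>r_j\}\le3e^{-N_j/50}. \tag{A2}$$
For $j=J+1$, with $N_{J+1}=100N_J$, the probability is zero.

Let $j\le J$ and $V={\rm span}(U_1,\ldots,U_{N_j})$. Since $U_l\in V$ and $b=\Gamma\beta$,
$$a^{\rm T}b+U_l^{\rm T}\hat z-a^{\rm T}\beta=a^{\rm T}(\Gamma-\hat\Gamma_{jl})\beta+U_l^{\rm T}(\hat z-\Pi_V\beta). \tag{A3}$$
Three events control the right-hand side.

First, apply Lemmas A1 and A2, in dimension one, to the first term. With probability at least $1-e^{-N_j/50}$, at least $4N_j/5$ indices satisfy
$$|a^{\rm T}(\Gamma-\hat\Gamma_{jl})\beta|\le240K^2m_j^{-1/\nu}\le15^jt/120 .$$
The last step uses (6) and $200^{1/\nu}\le15$.

Second, apply the same lemmas to the vectors $(\hat\Gamma_{jl}-\Gamma)a$. With probability at least $1-e^{-N_j/50}$, for every unit $h$ at least $4N_j/5$ indices satisfy
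$$|U_l^{\rm T}h|\le\frac1{240}+40K^2\{m_j^{-1/\nu}+2d^{1/2}(N_jm_j)^{-1/\nu}\}\le\frac1{240}+120K^2A^{-1/\nu}=\frac1{120}.$$
Being uniform in $h$, this bound applies to the direction of $\hat z-\Pi_V\beta$.

Third, the net of $V$ depends only on the blocks at level $j$, whereas the function $F_{j+1}$ depends only on later levels. The induction hypothesis therefore applies conditionally at each of the at most $5^{N_j}$ net points. By (3), $\|\hat z-\Pi_V\beta\|_2\le4r_{j+1}$ except with probability at most
$$3\cdot5^{N_j}e^{-N_{j+1}/50}=3(5e^{-2})^{N_j}\le e^{-N_j/50},$$
where we used $N_j\ge100$.

When all three events occur, (A3) is at most $r_j$ in absolute value for at least $3N_j/5$ indices. The median obeys the same bound, which proves (A2).

Solving the recursion gives
$$r_1\le\frac t4\sum_{j\ge1}2^{-j}+2\cdot30^{-J}\le\frac t2 .$$
In the original coordinates $\|\bar\Sigma^{-1/2}a\|_2^2\le2a^{\rm T}\Omega a$, and likewise for $b$. This gives the error bound in (2). The total failure probability is at most $e^{-2k}+3e^{-2k}\le e^{-k}$. ∎

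### A·3. *Proofs of Theorem 1(i) and Corollary 1*

The Schur complement formula gives
$$\Sigma_T^{-1}\preceq\Omega_{TT},\qquad\text{and}\qquad\Sigma_T^{-1}e_u=(\Omega e_u)_T\ \text{ if }T\supseteq S_u. \tag{A4}$$
Thus $\omega_{vv}$ is the maximum of $(\Sigma_T^{-1})_{vv}$ over $T\ni v$ with $|T|\le\bar s$. Apply Lemma 1, with $k=(\bar s+2)\log p$, to the at most $p^{\bar s}$ nonempty sets of size at most $\bar s$. With probability at least $1-p^{-2}$, we have $\omega_{vv}\le w_v\le2\omega_{vv}$ for every $v$. Condition on a first half-sample for which this holds.

In every comparison $\ell\le|T|\le\min(p,2M/\kappa^2)$, so $t\le1$ in (4). Since $\nu\ge2$,
$$kt^{-\nu}+|T|^{\nu/2}\log(2|T|)\le C(\ell^{1-\nu/2}+1)(M/\kappa^2)^{\nu/2}\log p\le2C(M/\kappa^2)^{\nu/2}\log p .$$
The second half-sample is therefore large enough for Theorem 3.

Consider the comparison of $S_u$ with another candidate. Put $z_v=\omega_{uv}(w_uw_v)^{-1/2}$ for $v\in D$. Then $|z_v|\ge\kappa/2$ if $v\in S_u$, and $z_v=0$ otherwise. For unit $h\in\mathbb R^D$, let $a=W^{-1/2}h$ and $b=W^{-1/2}e_u$. By (A4) and Condition 3,
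$$a^{\rm T}\Sigma_T^{-1}b=h^{\rm T}z,\qquad a^{\rm T}\Sigma_T^{-1}a\le M,\qquad b^{\rm T}\Sigma_T^{-1}b\le1 .$$
Theorem 3 and (3) show that, except with probability at most $5^\ell p^{-8\ell}$,
$$\|\hat z-z\|_2\le4tM^{1/2}=\kappa\ell^{1/2}/8 .$$
A vote against $S_u$ requires $|\hat z_v-z_v|\ge\kappa/4$. There are then at most $\ell/4$ such votes, so $S_u$ wins.

At most $p^\ell$ candidates differ from $S_u$ in $\ell$ places. The probability that some $S_u$ fails to win some comparison is thus at most
$$p\sum_{\ell\ge1}(5p^{-7})^\ell\le p\sum_{\ell\ge1}p^{-4\ell}\le\frac1{2p}.$$
A candidate that wins all its comparisons is unique. Adding $p^{-2}\le1/(2p)$ proves Theorem 1(i).

For Corollary 1, set $\hat\omega_{uv}=\hat\theta_{\hat S_u}(e_v,e_u)$ for $v\in\hat S_u$, and zero otherwise. Use $k=\lceil3\log p\rceil$ and $t=(2C_0k/n)^{1/\nu}$, where $C_0$ is the constant of Theorem 3. For $C$ large enough, that theorem applies to each of the deterministic sets $S_u$. By (A4) and a union bound, the estimates computed on those sets all have the stated accuracy with probability at least $1-1/p$. Intersect this event with the event that $\hat S_u=S_u$ for all $u$. ∎

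### A·4. *Proof of Theorem 2*

Fix $u$ and put $\beta^*=\Omega e_u$. Its nonzero entries have magnitude at least $\kappa/B$. For $S\ni u$, let $\beta^S=\Sigma_S^{-1}e_u$, padded with zeros, and define
$$g=e_u-\Sigma\beta^S,\qquad Q(S)=(\beta^*-\beta^S)^{\rm T}\Sigma(\beta^*-\beta^S).$$
The vector $\beta^S$ minimizes this quadratic form among vectors supported on $S$. In particular $Q(S)\le\omega_{uu}\le B$.

*Accuracy of a round.* Suppose that $S$ is fixed and $|S|\le2B^2/\tau^2$. Put $\lambda=2K^2Bm^{-1/\nu}\le\tau/(160B^3)$ and $G=\Pi(I-\Sigma/B)\Pi$, so that $\|G\|_2\le1-B^{-2}$. Unrolling (5) gives
$$x_i-\beta^S=-G^i\beta^S-B^{-1}\sum_{l=1}^iG^{i-l}\Pi(\hat\Sigma_l-\Sigma)x_{l-1}.$$
Here $\|\beta^S\|_2\le B$, and $x_{l-1}$ is independent of $\hat\Sigma_l$. Lemma A1 gives, for any fixed $H$,
$$\|H(x_i-\beta^S)\|_{L^\gamma}\le B\|H\|_2e^{-i/B^2}+B\lambda\|H\Pi\|_F\max_{l<i}\|x_l\|_{L^\gamma}. \tag{A5}$$
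Take $H=I$. Since $B\lambda|S|^{1/2}\le1/2$, induction gives $\|x_i\|_{L^\gamma}\le4B$.

Next take $H=e_v^{\rm T}$ and $H=e_v^{\rm T}\Sigma$ in (A5), and apply Lemma A1 to the last block. Each coordinate of the two outputs of a run differs from the corresponding coordinate of $\beta^S$ or $g$, in $L^\gamma$, by at most
$$B^2e^{-L/B^2}+8B^3\lambda\le\tau/10 .$$
By Markov's and Hoeffding's inequalities, each median errs by more than $\tau$ with probability at most $p^{-6}$. Call a round accurate if none of its $2p$ medians does so.

*Progress in an accurate round.* Let $D=S_u\setminus S$. Since $g$ vanishes on $S$, we have $Q(S)=(\beta^*_D)^{\rm T}g_D$. Also $Q(S)\ge\|\beta_D^*\|_2^2/B$. Together these give
$$\|g_D\|_2^2\ge Q(S)/B\ge\kappa^2|D|/B^4=36\tau^2|D|. \tag{A6}$$
Let $U$ be the set of indices added in this round. Then $|g_v|>\tau$ on $U$ and $|g_v|\le3\tau$ on $D\setminus U$. Hence $\|g_U\|_2^2\ge\frac34\|g_D\|_2^2$. Using the trial vector $\beta^S+g_U/B$,
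$$Q(S\cup U)\le Q(S)-\|g_U\|_2^2/B\le\{1-3/(4B^2)\}\,Q(S). \tag{A7}$$

The first inequality in (A7) shows that each added index lowers $Q$ by at least $\tau^2/B$. As long as all rounds are accurate, therefore, $|S|\le1+B^2/\tau^2\le2B^2/\tau^2$. The accuracy bound then applies to the next round, conditionally on the past.

After $L$ accurate rounds, (A7) gives $Q(S)<\kappa^2/B^3$, so $D$ is empty by (A6). The same holds after $p$ accurate rounds, since each adds an index while $D$ is nonempty. At that point $\beta^S=\beta^*$. The final thresholding is correct because $\tau<\kappa/(2B)$.

Over all vertices and rounds, the failure probability is at most $2p^2(p+1)p^{-6}\le1/p$. At most $(L+1)^2\lceil20\log p\rceil m$ observations are used. Each costs $O(p)$ operations per vertex, as only matrix–vector products are needed. ∎

### A·5. *Proof of Proposition 1*

Let $q=4^i$, $y=q^{-1/2}1_q$ and $O=(\frac12 1_41_4^{\rm T}-I_4)^{\otimes i}$, with $O=1$ when $q=1$. The matrix $O$ is symmetric and orthogonal, its entries are $\pm q^{-1/2}$, and $Oy=y$. On $q+2$ coordinates define
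$$\Omega_0=I+\frac14\begin{pmatrix}0&1_2y^{\rm T}\\y1_2^{\rm T}&O\end{pmatrix},\qquad x=\begin{pmatrix}0\\y\end{pmatrix},\qquad z=4\Omega_0x=\begin{pmatrix}1_2\\5y\end{pmatrix},\qquad\Omega_1=\Omega_0-\kappa zz^{\rm T}.$$
Pad both matrices with an identity block and let $\Sigma_0,\Sigma_1$ be their inverses.

On the span of $(1_2^{\rm T},0)^{\rm T}$ and $x$, the eigenvalues of $\Omega_0$ are $3/4$ and $3/2$. On the orthogonal complement they lie in $[3/4,5/4]$. Since $\kappa\|z\|_2^2=27\kappa<1/4$, the eigenvalues of $\Omega_1$ lie in $[1/2,3/2]$. All diagonal entries of both matrices lie in $[3/4,5/4]$, so $\|R\|_2\le2$.

The $(1,2)$ entry is zero in $\Omega_0$, while in $\Omega_1$ we have $|\rho_{12}|=\kappa/(1-\kappa)$. Every other off-diagonal entry on the $q+2$ coordinates has magnitude at least $(1/4-25\kappa)q^{-1/2}\ge q^{-1/2}/8$ in both matrices. The corresponding partial correlations have magnitude at least $q^{-1/2}/10\ge\kappa$. The degree and edge bounds hold because only $q+2$ vertices carry edges.

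Finally, $\Sigma_0z=4x$ and $z^{\rm T}\Sigma_0z=20$. The Sherman–Morrison formula gives $\Sigma_1=\Sigma_0+\vartheta xx^{\rm T}$ with $\vartheta=16\kappa/(1-20\kappa)\le18\kappa$. ∎

### A·6. *Lower bounds in Theorems 1 and 4*

Take the matrices of Proposition 1 and put $\eta=(\vartheta/q)^\nu<1/100$. For $i=0,1$, let $P_i$ be the law of $X=Z+\xi x$, where $Z\sim N(0,\Sigma_0-\vartheta xx^{\rm T})$ and $\xi$ is symmetric and independent of $Z$. Let $|\xi|=(\vartheta/\eta)^{1/2}$ with probability $(1+i)\eta$, and $\xi=0$ otherwise. Then $P_i$ has covariance matrix $\Sigma_i$. Since $\nu(\gamma-1)=\gamma$,
$$E|\xi|^{2\gamma}\le2\eta^{1-\gamma}\vartheta^\gamma=2q^\gamma .$$
As $\Sigma_i\succeq(2/3)I$, every $a\neq0$ satisfies
$$\|a^{\rm T}X\|_{L^{2+\varepsilon}}\le\big\{3^{1/4}+(3q)^{1/2}|a^{\rm T}x|/\|a\|_2\big\}(a^{\rm T}\Sigma_ia)^{1/2}.$$
Thus Condition 5 holds with $K=4$ for every $q$, and Condition 1 holds with $K=4$ when $q=1$.

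By data processing, the Kullback–Leibler divergence ${\rm KL}(P_1\|P_0)$ is at most that between Bernoulli laws with parameters $2\eta$ and $\eta$, which is at most $2\eta$. The two error probabilities of any test based on $n$ observations therefore sum to at least $\frac12e^{-2n\eta}$ (Tsybakov, 2009, Lemma 2.6). If both are at most $1/p$ and $p\ge16$, then
$$n\ge\frac{\log(p/4)}{2\eta}\ge\frac14\Big(\frac{q}{18\kappa}\Big)^\nu\log p. \tag{A8}$$
Taking $q=1$ proves Theorem 1(ii).

For Theorem 4, let $q$ be the largest power of four not exceeding $\min\{s-1,(4\alpha)^{-1/2},(10\kappa)^{-2}\}$. Both laws belong to $\mathcal C$, and $q\ge\min(s,\alpha^{-1/2})/400$. Under either law $\alpha|\mathcal E|\le3\alpha q^2<1$, so a successful estimator must recover the graph exactly. Hence (A8) applies. ∎

### A·7. *Upper bound in Theorem 4*

Let $\tilde\Sigma$ be the entrywise median of $\lceil20\log p\rceil$ block second-moment matrices. By Lemma A1 and Hoeffding's inequality, for $0<\lambda\le1$ we have $\|\tilde\Sigma-\Sigma\|_{\max}\le\lambda$ with probability at least $1-1/p$ once $n\ge C\lambda^{-\nu}\log p$. Work on this event. It is enough to obtain exact recovery when $\lambda\le c\kappa/s$, and at most $\alpha|\mathcal E|$ errors when $\lambda\le c\kappa\alpha^{1/2}$.

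*Exact recovery.* Following Cai et al. (2011), minimize $\|\beta\|_1$ subject to
$$\|\tilde\Sigma\beta-e_u\|_\infty\le B(s+1)^{1/2}\lambda .$$
The vector $\Omega e_u$ is feasible, so the error $h$ satisfies $\|h\|_1\le2(s+1)^{1/2}\|h\|_2$. Therefore
$$\|h\|_2^2/B\le h^{\rm T}\tilde\Sigma h+\lambda\|h\|_1^2\le4B(s+1)\lambda\|h\|_2+4(s+1)\lambda\|h\|_2^2 .$$
If $16B^3(s+1)\lambda<\kappa$, then $\|h\|_2\le8B^2(s+1)\lambda<\kappa/(2B)$. Thresholding at $\kappa/(2B)$ recovers $S_u$.

*Approximate recovery.* We first remove the isolated vertices. Let $b=\Omega_{-u,u}$. The identity $\omega_{uu}\Sigma_{-u,u}=-\Sigma_{-u,-u}b$ gives
$$B\|b\|_1\max_{v\ne u}|\Sigma_{uv}|\ge\|b\|_2^2/B\ge\kappa\|b\|_1/B^2 .$$
So $\max_{v\ne u}|\Sigma_{uv}|$ is at least $\kappa/B^3$ if $u$ has a neighbour, and it is zero otherwise. When $\lambda<\kappa/(2B^3)$, thresholding $\tilde\Sigma$ identifies the isolated vertices exactly. If all vertices are isolated we are done. Otherwise restrict all matrices to the remaining vertices, on which $\Omega$ has at most $4|\mathcal E|$ nonzero entries.

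We now argue as in Rothman et al. (2008). Minimize
$${\rm tr}(\tilde\Sigma\Theta)-\log\det\Theta+\lambda\sum_{u,v}|\Theta_{uv}|$$
over $B^{-1}I\preceq\Theta\preceq BI$, and let $\Delta$ be the error of the minimizer. Strong convexity of $-\log\det$ on this set gives
$$\frac{\|\Delta\|_F^2}{2B^2}\le\lambda\sum_{u,v}\big(|\Delta_{uv}|+|\omega_{uv}|-|\omega_{uv}+\Delta_{uv}|\big)\le2\lambda\sum_{\omega_{uv}\ne0}|\Delta_{uv}|\le4\lambda|\mathcal E|^{1/2}\|\Delta\|_F .$$
Threshold the minimizer at $\kappa/(2B)$. Each misclassified pair contributes at least $\kappa^2/(2B^2)$ to $\|\Delta\|_F^2$. Hence
$$|\hat{\mathcal E}\triangle\mathcal E|\le128B^6\lambda^2\kappa^{-2}|\mathcal E|,$$
which is at most $\alpha|\mathcal E|$ when $\lambda\le\kappa\alpha^{1/2}/(12B^3)$. ∎

## References

Agarwal, N., Bullins, B. & Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* **18**, 1–40.

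Avella-Medina, M., Battey, H. S., Fan, J. & Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahr. verw. Geb.* **65**, 181–237.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Cai, T. T., Liu, W. & Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

Chang, W., Kuchibhotla, A. K. & Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. *arXiv:* 2307.00795.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. *arXiv:* 2004.11734.

Donoho, D. L., Tsaig, Y., Drori, I. & Starck, J.-L. (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Info. Theory* **58**, 1094–121.

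Goldberg, P. W. & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18**, 131–48.

Ke, Y., Minsker, S., Ren, Z., Sun, Q. & Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

Kelner, J., Koehler, F., Meka, R. & Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Adv. Neural Info. Proces. Syst.* **33**.

Koltchinskii, V. & Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:* 2310.16129.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Info. Proces. Syst.* **31**.

Liu, L., Li, T. & Caramanis, C. (2019). High dimensional robust M-estimation: arbitrary corruption and heavy tails. *arXiv:* 1901.08237.

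Loh, P.-L. & Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455–82.

Lugosi, G. & Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47**, 783–94.

Mendelson, S. (2020). Approximating the covariance ellipsoid. *Commun. Contemp. Math.* **22**, 1950089.

Misra, S., Vuffray, M. & Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Proc. 33rd Conf. Learning Theory*.

Ravikumar, P., Wainwright, M. J., Raskutti, G. & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.* **5**, 935–80.

Ren, Z., Sun, T., Zhang, C.-H. & Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

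Rothman, A. J., Bickel, P. J., Levina, E. & Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wang, W., Wainwright, M. J. & Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. In *Proc. IEEE Int. Symp. Info. Theory*.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

Zhou, K., Zhang, X., Zhang, W. & Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. *arXiv:* 2601.05669.
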